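# Robust Constrained Offline Reinforcement Learning Revisited: Counterexamples and a Short Proof of a Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Wang [1] state that their algorithm `CROP-VI` learns a near-optimal, nearly feasible policy for a robust constrained linear MDP from offline data, with no coverage assumption. We show that this theorem is false as stated. No algorithm satisfies its violation bound, and `CROP-VI` can exceed its sub-optimality bound by a factor of the horizon, up to logarithms. We then prove a corrected theorem for the same algorithm, assumptions and parameters. The correction involves one new quantity, and our counterexamples show that it is needed in both bounds. The proof is short and self-contained, and its only probabilistic tool is Hoeffding's lemma. It recovers the stated sample complexity under full coverage, and the stated sample complexity for sub-optimality under partial coverage.

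## 1 Introduction

In robust constrained offline reinforcement learning (RL), a policy is learned from logged trajectories. It must earn high reward and keep a utility above a threshold under every transition kernel near the one that generated the data. For linear models, Theorem 1 of [1] asserts two guarantees for `CROP-VI`: an instance-dependent sub-optimality bound, and a constraint violation of at most a prescribed $\epsilon$. Its argument uses a self-normalized martingale inequality, a covering argument and several imported lemmas. This leads to the question:

> *How much of this guarantee is true, and how simply can it be proved?*

### 1.1 Contribution

We do not prove Theorem 1 of [1] as stated, because it is false. We establish the following instead.

- **Counterexamples.** Each of its two inequalities fails on an instance with at most two states that meets every assumption of [1] (Theorem 1).
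- **A corrected theorem with an elementary proof.** Both inequalities can be repaired by a term measuring the uncertainty of the optimal action at the last step (Theorem 2). Table 1 compares the two arguments.
- **Weaker benchmarks.** The same lemmas give the original sub-optimality bound for a one-line variant of the algorithm. Over a finite policy class, they give both original bounds for a selection rule, provided the benchmark is sufficiently covered (Theorem 3).

| Ingredient | Argument in [1] | This work |
|---|---|---|
| Independence after subsampling | imported lemma | coupling and sign symmetry |
| Total-variation duality | imported result | layer-cake formula |
| Regression error | self-normalized bound and a net | Hoeffding's lemma and Jensen's inequality |
| Error propagation | two inductions and a three-term decomposition | one telescoping identity |

Table 1: Ingredients of the two analyses.

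### 1.2 Related works

**Pessimism in robust linear MDPs.** The use of pessimism and telescoping follows Jin et al. [2], and was brought to robust MDPs by Blanchet et al. [3], among others. The estimator and the coordinatewise penalty come from Wang et al. [4] and Liu and Xu [5], whose unconstrained theorems are the closest predecessors of Theorem 2. Two-fold subsampling, and its analysis by comparison with an independent sample, are due to Li et al. [6]. The total-variation dual formula is known [7, 8]. We reprove what we use.

**Robust RL with constraints.** The rectified objective in [1] is taken from Ghosh [9]. Zhang et al. [10] showed that greedy dynamic programming is obstructed when reward and utility have different worst-case kernels. Our second counterexample exploits that mechanism. Ganguly and Ghosh [11] treat the tabular problem with a generative model by augmenting the state. Our first counterexample is a standard indistinguishability argument, as in [12, Lemma A.10]. We know of no other proof or correction of the theorem in [1].

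**Notation.** We write $[H]=\{1,\dots,H\}$, $x_+=\max\{x,0\}$ and $[V]_\alpha=\min\{V,\alpha\}$. The mean of $V$ under a distribution $\mu$ is $\mu V$, and $e_i$ is the $i$-th basis vector. The notation $\widetilde O$ hides logarithmic factors.

## 2 Problem Setup

**Robust constrained linear MDPs.** The state space $\mathcal S$ and action space $\mathcal A$ are finite. The horizon is $H$, the initial distribution is $\zeta$, and the threshold is $b>0$. Rewards $r_h$ and utilities $g_h$ are deterministic and take values in $[0,1]$. The index $j$ stands for either $r$ or $g$.

**Assumption 1 (Linearity).** *There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R_{\ge0}^d$ such that $j_h=\phi^\top\theta_{j,h}$ with $\|\theta_{j,h}\|_2\le\sqrt d$. The nominal kernel is $P^0_h(\cdot\mid s,a)=\sum_i\phi_i(s,a)\mu^0_{h,i}$.*

**Assumption 2 ($d$-rectangularity).** *Each $\mu^0_{h,i}$ is a probability distribution. For a radius $\rho\in[0,1]$, the set $\mathcal P^\rho$ consists of the kernels whose rows have the form $P_h(\cdot\mid s,a)=\sum_i\phi_i(s,a)\mu_i$, where each $\mu_i$ is a distribution with $D_{\rm TV}(\mu_i,\mu^0_{h,i})\le\rho$.*

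These assumptions force $\sum_i\phi_i=1$. The normalization $\sum_s\|\mu_h^0(s)\|_2\le\sqrt d$ is also imposed in [1]. Our counterexamples satisfy it, and our upper bounds do not need it.

Robust values and robust Bellman operators are
$$V^{\pi}_{j,h}(s)=\min_{P\in\mathcal P^\rho}\mathbb E_{\pi,P}\Big[\sum_{t=h}^H j_t(s_t,a_t)\,\Big|\,s_h=s\Big],\qquad (\mathbb B_{j,h}V)(s,a)=j_h(s,a)+\min_{P\in\mathcal P^\rho}P_h(\cdot\mid s,a)V .$$
We write $V(\zeta)=\zeta V$. The benchmark policy is the one specified in Section 2 of [1].

**Assumption 3 (Benchmark).** *There is a deterministic policy $\pi^\star$ with $V^{\pi^\star}_{r,h}(s)=\max_\pi V^\pi_{r,h}(s)$ and $V^{\pi^\star}_{g,h}(s)\ge b$ for all $(s,h)$.*

This assumption is restrictive. Such a $\pi^\star$ is also optimal among feasible policies, whether feasibility is required everywhere or only at $\zeta$. Our counterexamples therefore apply under those weaker readings too. Section 4.4 gives positive results for both.

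**Offline data and learning goal.** The data are $K$ independent trajectories of a Markov behavior policy $\pi^{\rm b}$ under $P^0$, with $K$ even. A policy $\widehat\pi$ is judged by
$$\text{Sub-Opt}(\widehat\pi)=V^{\pi^\star}_{r,1}(\zeta)-V^{\widehat\pi}_{r,1}(\zeta),\qquad \text{Violation}(\widehat\pi)=b-V^{\widehat\pi}_{g,1}(\zeta).$$

## 3 The Algorithm CROP-VI

Fix $\epsilon\in(0,H]$ and $\delta\in(0,1)$. The parameters of [1] are
$$\beta=H/\epsilon,\qquad \xi_0=\log(9HK/\delta),\qquad \gamma_0=6H\sqrt{d\xi_0},\qquad L=\log(KH/\delta).$$

### 3.1 Subsampling and the empirical Bellman operator

Split the trajectories into an auxiliary half and a main half. Suppose they visit $s$ at step $h$ exactly $X$ and $Y$ times, respectively. Put $n_h(s)=\lfloor(X-10\sqrt{XL})_+\rfloor$, and retain $\min\{n_h(s),Y\}$ of the main half's transitions at $(h,s)$, chosen uniformly at random.

Index the retained transitions at step $h$ by $\tau$, with features $\phi_\tau$, payoffs $j_\tau$ and next states $s'_\tau$. Define
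$$\Lambda_h=I+\sum_\tau\phi_\tau\phi_\tau^\top,\qquad \sigma_{h,i}=\sqrt{e_i^\top\Lambda_h^{-1}e_i},\qquad \Gamma_h(s,a)=\gamma_0\sum_i\phi_i(s,a)\,\sigma_{h,i},$$
$$(\widehat{\mathbb B}_{j,h}V)(s,a)=\sum_i\phi_i(s,a)\max_{\alpha\in[\min V,\max V]}\Big\{e_i^\top\Lambda_h^{-1}\sum_\tau\phi_\tau\big(j_\tau+[V]_\alpha(s'_\tau)\big)-\rho(\alpha-\min V)\Big\}.$$

### 3.2 Optimistic-pessimistic value iteration

Let $\operatorname{clip}_h$ be the projection onto $[0,H-h+1]$. Starting from $\widehat V_{j,H+1}=0$, compute for $h=H,\dots,1$
$$\widehat Q_{r,h}=\operatorname{clip}_h(\widehat{\mathbb B}_{r,h}\widehat V_{r,h+1}-\Gamma_h),\qquad \widehat Q_{g,h}=\operatorname{clip}_h(\widehat{\mathbb B}_{g,h}\widehat V_{g,h+1}+\Gamma_h).$$
Choose $\widehat\pi_h(s)$ to maximize the *score*
$$\widehat Q_{r,h}(s,a)-\beta\big(b-\widehat Q_{g,h}(s,a)\big)_+,$$
and set $\widehat V_{j,h}(s)=\widehat Q_{j,h}(s,\widehat\pi_h(s))$.

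**Two conventions.** The pseudocode in [1] omits clipping at zero, but its analysis uses $\widehat V_{j,h}\in[0,H]$, so we clip as in [4]. It also leaves ties unspecified. We break them toward the smallest $\Gamma_h(s,a)$, and then in a fixed order. Neither convention affects our counterexamples.

## 4 Theoretical Guarantees

### 4.1 Main results

Theorem 1 of [1] claims that, with probability at least $1-\delta$,
$$\text{Sub-Opt}(\widehat\pi)\le\widetilde O(\sqrt dH)\sum_{h=1}^H\sum_{i=1}^d\max_{P\in\mathcal P^\rho}\mathbb E_{\pi^\star,P}\big[\phi_i(s_h,a_h)\,\sigma_{h,i}\big],\qquad \text{Violation}(\widehat\pi)\le\epsilon. \tag{1}$$

**Theorem 1 (Both inequalities in (1) fail).** *There are instances satisfying Assumptions 1–3, with $d=3$, that have the following properties.*

*(a) For every algorithm, every $K$ and every $\eta\in(0,1]$, some instance with $H=1$ has $\mathrm{Violation}(\widehat\pi)\ge\eta/2$ with probability at least $1/2$.*

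*(b) Fix $\epsilon\in(0,1]$ and $\delta=1/4$. For all large $H$, some instance with $\rho=1$ and $K=2H^8$ has the following property. With probability at least $1/2$, `CROP-VI` has $\text{Sub-Opt}(\widehat\pi)\ge(H-1)/4$, while the double sum in (1) is at most $2/H$.*

Part (a) with $\eta=1$ contradicts (1) whenever $\epsilon,\delta<1/2$. In part (b), the claimed sub-optimality bound is polylogarithmic in $H$. The proof is in Appendix B.2.

The argument in [1, Appendix B.3.2] breaks at two points. Its violation bound treats $\widehat\pi$ as a maximizer of the true rectified objective, although $\widehat\pi$ maximizes only an empirical score at each step. Its bound on the term $T_2$ needs $\widehat Q_g$ to dominate the utility Q-function of $\pi^\star$, although domination is shown only for that of $\widehat\pi$.

To state the correction, define
$$U_h(\pi)=\max_{P\in\mathcal P^\rho}\mathbb E_{\pi,P}[\Gamma_h(s_h,a_h)],\qquad \omega=\max_s\Gamma_H(s,\pi^\star_H(s)).$$

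**Theorem 2 (Corrected guarantee).** *Under Assumptions 1–3, with probability at least $1-\delta$, `CROP-VI` satisfies*
$$\text{Sub-Opt}(\widehat\pi)\le2\sum_{h=1}^HU_h(\pi^\star)+3\rho(H-1)\,\omega,\qquad \text{Violation}(\widehat\pi)\le3\omega .$$

The proof is in Appendix B.1 and uses no coverage assumption. The sum $\sum_hU_h(\pi^\star)$ is at most $\gamma_0$ times the double sum in (1), so the first term is the one claimed in [1]. For $H\ge2$, the adversary can move mass $\rho$ at step $H-1$ to a state attaining $\omega$. Hence
$$\rho\,\omega\le U_H(\pi^\star). \tag{2}$$
The first inequality of (1) thus holds when $\rho=0$, or when $U_H(\pi^\star)$ is at most a constant times the average of the $U_h(\pi^\star)$. The second holds when $\omega\le\epsilon/3$. The instances of Theorem 1 attain both $\omega$-terms up to logarithmic factors.

### 4.2 The case of partial feature coverage

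Let $d^{\rm b}_h$ be the occupancy distribution of $\pi^{\rm b}$ under $P^0$, and let $d^{\rm b}_{\min}$ be the smallest positive value of $d_h^{\rm b}(s,a)$. Put $\Sigma_h=\mathbb E_{d^{\rm b}_h}[\phi\phi^\top]$. As in [1], both corollaries assume $K\ge c_0L/d^{\rm b}_{\min}$ for a large universal constant $c_0$, in addition to Assumptions 1–3. They are proved in Appendix B.3.

**Corollary 1.** *Suppose that, for all $i$, $h$ and $P\in\mathcal P^\rho$,*
$$\min\{\mathbb E_{\pi^\star,P}\,\phi_i^2(s_h,a_h),\,1/d\}\,e_ie_i^\top\preceq(C^\star_{\rm rob}/d)\,\Sigma_h .$$
*With probability at least $1-2\delta$, $\text{Sub-Opt}(\widehat\pi)\le40H\gamma_0\sqrt{dC^\star_{\rm rob}/K}$. If $H\ge2$ and $\rho\ge1/H$, the same bound holds for $\mathrm{Violation}(\widehat\pi)$.*

This gives the sample size $\widetilde O(C^\star_{\rm rob}d^2H^4/\epsilon^2)$ stated in [1], with a restriction on $\rho$ for the violation.

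### 4.3 The case of full feature coverage

**Corollary 2.** *Suppose that $\Sigma_h\succeq\kappa I$ for all $h$, with $\kappa>0$. With probability at least $1-2\delta$, both $\text{Sub-Opt}(\widehat\pi)$ and $\mathrm{Violation}(\widehat\pi)$ are at most $20H\gamma_0/\sqrt{\kappa K}$.*

The sample size $\widetilde O(dH^4/(\kappa\epsilon^2))$ stated in [1] is therefore correct for both criteria.

### 4.4 Extension

We now drop Assumption 3 and consider two modified procedures.

**Last-step rectification.** Run `CROP-VI`, but use the score $\widehat Q_{r,h}$ at every step $h<H$.

**Certified selection.** Fix a finite class $\Pi$ of possibly randomized Markov policies, and add $d^{-1}\log|\Pi|$ to $\xi_0$. Evaluate both payoffs pessimistically:
$$\underline V^\pi_{j,H+1}=0,\qquad \underline V^\pi_{j,h}(s)=\mathbb E_{a\sim\pi_h(s)}\operatorname{clip}_h\big(\widehat{\mathbb B}_{j,h}\underline V^\pi_{j,h+1}-\Gamma_h\big)(s,a).$$
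Return a maximizer of $\underline V^\pi_{r,1}(\zeta)$ subject to $\underline V^\pi_{g,1}(\zeta)\ge b-\epsilon$. Abstain if no policy qualifies.

**Theorem 3.** *Under Assumptions 1–2, each statement holds with probability at least $1-\delta$.*

*(a) For every deterministic $\pi$ with $V^\pi_{g,h}(s)\ge b$ for all $(s,h)$, last-step rectification satisfies*
$$V^\pi_{r,1}(\zeta)-V^{\widehat\pi}_{r,1}(\zeta)\le2\sum_hU_h(\pi). \tag{3}$$
*If such a $\pi$ exists, then $\mathrm{Violation}(\widehat\pi)\le\epsilon/H+2\max_s\Gamma_H(s,\widehat\pi_H(s))$.*

*(b) Any policy returned by certified selection has violation at most $\epsilon$. If $\pi\in\Pi$ satisfies $V^\pi_{g,1}(\zeta)\ge b$ and $2\sum_hU_h(\pi)\le\epsilon$, then a policy is returned and (3) holds.*

The proof is in Appendix B.4. By Theorem 1(a), the option to abstain cannot be removed.

## 5 Conclusion

The coverage-free guarantee of [1] is false, but one additional quantity repairs it, and the repaired statement has an elementary proof. For a constraint imposed only at the initial distribution, our positive result requires a search over a finite policy class. We claim no efficient algorithm for that setting, and we have not examined the misspecification results of [1].

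## A Technical Lemmas

We use Hoeffding's lemma [13] in the following form. Let $Z$ be a sum of independent centered variables that lie in intervals of lengths $\ell_\tau$, with $\sum_\tau\ell_\tau^2\le\sigma^2$. Then $\mathbb Ee^{\lambda Z}\le e^{\lambda^2\sigma^2/8}$ for all real $\lambda$, and hence $\mathbb P(Z>\sigma x)\le e^{-2x^2}$ for $x>0$.

**Lemma 1 (Duality).** *For a distribution $\mu^0$ and a function $V$ with minimum $v_-$ and maximum $v_+$,*
$$\min_{D_{\rm TV}(\mu,\mu^0)\le\rho}\mu V=\max_{\alpha\in[v_-,v_+]}\{\mu^0[V]_\alpha-\rho(\alpha-v_-)\}.$$

*Proof.* We have $\mu V=v_-+\int_{v_-}^{v_+}\mu(V>t)\,dt$ and $\mu(V>t)\ge(\mu^0(V>t)-\rho)_+$. Equality holds for all $t\ge v_-$ when the top $\rho$ of the mass is moved to a minimizer of $V$. Since $\mu^0(V>t)-\rho$ is nonincreasing in $t$, the minimum equals $v_-+\max_\alpha\int_{v_-}^\alpha(\mu^0(V>t)-\rho)\,dt$. This is the right-hand side. ∎

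**Lemma 2 (Telescoping).** *Fix a policy $\pi$ and functions $W_1,\dots,W_{H+1}$ with $W_{H+1}=0$. Put*
$$\Delta_h(s)=\mathbb E_{a\sim\pi_h(s)}(\mathbb B_{j,h}W_{h+1})(s,a)-W_h(s).$$
*(i) If every $\Delta_h\ge0$, then $V^\pi_{j,1}\ge W_1$.*

*(ii) Some $P\in\mathcal P^\rho$ satisfies $V^\pi_{j,1}(\zeta)-W_1(\zeta)\le\mathbb E_{\pi,P}\sum_h\Delta_h(s_h)$.*

*Proof.* For every $P\in\mathcal P^\rho$ and every initial state $s_1$,
$$\mathbb E_{\pi,P}\sum_hj_h-W_1(s_1)=\mathbb E_{\pi,P}\sum_h\big(j_h+W_{h+1}(s_{h+1})-W_h(s_h)\big)\ge\mathbb E_{\pi,P}\sum_h\Delta_h(s_h).$$
This gives (i). Equality holds when each row of $P_h$ minimizes the mean of $W_{h+1}$, which gives (ii). ∎

**Lemma 3 (Confidence).** *With probability at least $1-\delta$, for all $j$ and $h$,*
$$\big|\widehat{\mathbb B}_{j,h}\widehat V_{j,h+1}-\mathbb B_{j,h}\widehat V_{j,h+1}\big|\le\Gamma_h/3 .$$

*Proof.* **Step 1: independence.** Whenever $Y<n_h(s)$, pad the retained sample at $(h,s)$ to size $n_h(s)$ with fresh transitions drawn from $\pi^{\rm b}$ and $P^0$.

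Condition on the auxiliary half, on the main trajectories up to their states at step $h$, and on the padded samples from earlier steps. By the Markov property, the padded sample at step $h$ consists of $n_h(s)$ independent transitions from each $s$. This law depends only on the auxiliary half. Given that half, the padded samples at different steps are therefore independent.

Padding at $(h,s)$ requires $X-Y>10\sqrt{XL}$, and hence $X-Y>\sqrt{50(X+Y)L}$. Pair the $k$-th trajectories of the two halves, and condition on the unordered pairs. This fixes $X+Y$ and makes $X-Y$ a sum of at most $X+Y$ independent uniform signs. Padding at $(h,s)$ thus has conditional probability at most $e^{-25L}$.

At most $KH$ pairs $(h,s)$ are visited, so padding occurs with probability at most $KHe^{-25L}\le\delta/2$. It remains to prove the bound for the padded data with failure probability $\delta/2$.

**Step 2: one coordinate.** Fix $(j,h,i)$. Condition on the auxiliary half, the samples at later steps, and the state-action pairs at step $h$. Then $V=\widehat V_{j,h+1}$ is a fixed function with values in $[0,H-1]$. The next states $s'_\tau$ are independent with laws $\phi_\tau^\top\mu_h^0$.

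Write $\sigma=\sigma_{h,i}$ and $c_\tau=e_i^\top\Lambda_h^{-1}\phi_\tau$. The definition of $\Lambda_h$ gives
$$\sum_\tau c_\tau^2+\|\Lambda_h^{-1}e_i\|_2^2=\sigma^2 .$$
Put $v(\alpha)=\theta_{j,h}+\mu^0_h[V]_\alpha\in\mathbb R^d$ and
$$Z(t)=\sum_\tau c_\tau\big(\mathbf 1\{V(s'_\tau)>t\}-\mathbb P(V(s'_\tau)>t)\big).$$
The response $j_\tau+[V]_\alpha(s'_\tau)$ has mean $\phi_\tau^\top v(\alpha)$, and $[V]_\alpha=\int_0^\alpha\mathbf 1\{V>t\}\,dt$. Also $\|v(\alpha)\|_2\le\sqrt dH$. Thus, for every $\alpha\in[0,H]$,
$$\Big|\sum_\tau c_\tau\big(j_\tau+[V]_\alpha(s'_\tau)\big)-v_i(\alpha)\Big|=\Big|\int_0^\alpha Z(t)\,dt-e_i^\top\Lambda_h^{-1}v(\alpha)\Big|\le\int_0^H|Z(t)|\,dt+\sqrt dH\sigma. \tag{4}$$
The right-hand side does not depend on $\alpha$, so no net is needed. By Jensen's inequality and Hoeffding's lemma, for $\lambda>0$,
$$\mathbb E\exp\Big(\frac\lambda H\int_0^H|Z(t)|\,dt\Big)\le\frac1H\int_0^H\mathbb Ee^{\lambda|Z(t)|}\,dt\le2e^{\lambda^2\sigma^2/8}.$$
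Markov's inequality with $\lambda=4\sqrt{d\xi_0}/\sigma$ gives $\int_0^H|Z|\le H\sigma\sqrt{d\xi_0}$, except with probability $2e^{-2d\xi_0}$. Outside that event, (4) is at most $\gamma_0\sigma/3$.

The total failure probability over $(j,h,i)$ is at most $4dHe^{-2d\xi_0}\le4He^{-2\xi_0}\le\delta/2$. Finally, Lemma 1 gives
$$\mathbb B_{j,h}V=\sum_i\phi_i\max_\alpha\{v_i(\alpha)-\rho(\alpha-\min V)\}.$$
By (4), the $i$-th maximum differs from its counterpart in $\widehat{\mathbb B}_{j,h}V$ by at most $\gamma_0\sigma_{h,i}/3$. ∎

## B Analysis of CROP-VI

On the event of Lemma 3, and because $\mathbb B_{j,h}\widehat V_{j,h+1}\in[0,H-h+1]$, we have pointwise
$$0\le\mathbb B_{r,h}\widehat V_{r,h+1}-\widehat Q_{r,h}\le\tfrac43\Gamma_h,\qquad 0\le\widehat Q_{g,h}-\mathbb B_{g,h}\widehat V_{g,h+1}\le\tfrac43\Gamma_h, \tag{5}$$
$$\widehat Q_{r,h}\le\big(\mathbb B_{r,h}\widehat V_{r,h+1}-\tfrac23\Gamma_h\big)_+ . \tag{6}$$

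### B.1 Proof of Theorem 2

The idea is to telescope the maximal score. For $h\le H$, put
$$p_h=\beta(b-\widehat V_{g,h})_+,\qquad W_h=\widehat V_{r,h}-p_h,$$
and let $W_{H+1}=0$. Thus $W_h(s)$ is the maximal score at $(h,s)$. By (5) and Lemma 2(i), applied to $\widehat\pi$ and $\widehat V_r$,
$$W_1\le\widehat V_{r,1}\le V^{\widehat\pi}_{r,1}. \tag{7}$$

**Step 1: the last step.** Fix $s$, and write $a=\pi^\star_H(s)$ and $\hat a=\widehat\pi_H(s)$. Since $\widehat Q_{g,H}(s,a)\ge g_H(s,a)\ge b$, the action $a$ incurs no penalty. Therefore
$$W_H(s)\ge\widehat Q_{r,H}(s,a)\ge\big(r_H(s,a)-\tfrac43\Gamma_H(s,a)\big)_+ . \tag{8}$$
We claim that
$$p_H(s)+\tfrac23\Gamma_H(s,\hat a)\le\tfrac43\omega. \tag{9}$$

- If $\widehat Q_{r,H}(s,\hat a)>0$, then (6) gives $W_H(s)\le r_H(s,\hat a)-\frac23\Gamma_H(s,\hat a)-p_H(s)$. Assumption 3 gives $r_H(s,\hat a)\le r_H(s,a)$, so (8) implies (9).
- If $\widehat Q_{r,H}(s,\hat a)=0$, then (8) forces $p_H(s)=0$, and both actions have score zero. The tie rule gives $\Gamma_H(s,\hat a)\le\Gamma_H(s,a)\le\omega$.

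**Step 2: the violation.** By (5),
$$b-g_H(s,\hat a)\le p_H(s)/\beta+\tfrac43\Gamma_H(s,\hat a). \tag{10}$$
By (9) and $\beta\ge1$, this is at most $\frac83\omega$ at every state. Earlier utilities are nonnegative, so $\text{Violation}(\widehat\pi)\le3\omega$.

**Step 3: the sub-optimality.** Fix $h<H$ and $(s,a)$. Let $P^r$ and $P^g$ be admissible next-state distributions at $(h,s,a)$ that minimize the means of $\widehat V_{r,h+1}$ and $\widehat V_{g,h+1}$, respectively. By (5), $g_h\ge0$ and convexity,
$$\beta\big(b-\widehat Q_{g,h}(s,a)\big)_+\le\beta\big(b-P^g\widehat V_{g,h+1}\big)_+\le P^gp_{h+1}.$$
Taking $a=\widehat\pi_h(s)$ shows that $\max p_h\le\max p_{h+1}$. By (9), every $p_h$ takes values in $[0,\frac43\omega]$.

Now take $a=\pi^\star_h(s)$. Since $D_{\rm TV}(P^r,P^g)\le2\rho$,
$$\begin{aligned}W_h(s)&\ge r_h(s,a)+P^r\widehat V_{r,h+1}-\tfrac43\Gamma_h(s,a)-P^gp_{h+1}\\&=r_h(s,a)+P^rW_{h+1}-\tfrac43\Gamma_h(s,a)-(P^g-P^r)p_{h+1}\\&\ge(\mathbb B_{r,h}W_{h+1})(s,a)-\tfrac43\Gamma_h(s,a)-\tfrac83\rho\,\omega .\end{aligned}$$
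At $h=H$, (8) gives the same inequality without the last term. Lemma 2(ii) yields
$$V^{\pi^\star}_{r,1}(\zeta)-W_1(\zeta)\le\tfrac43\sum_hU_h(\pi^\star)+\tfrac83\rho(H-1)\omega .$$
Together with (7), this proves the theorem. ∎

### B.2 Proof of Theorem 1

**Part (a).** Take one state, $r\equiv0$, $b=\eta$, and actions $0,1,2$ with features
$$e_1,\qquad(1-\eta)e_1+\eta e_2,\qquad(1-\eta)e_1+\eta e_3 .$$
In instance $k\in\{1,2\}$, let $\theta_g=e_{k+1}$. Action $k$ then has utility $\eta$ and satisfies Assumption 3. The other actions have utility zero.

The behavior policy always plays action $0$, so both instances produce the same data. Since $\widehat\pi(1)+\widehat\pi(2)\le1$, some $k$ has $\mathbb P(\widehat\pi(k)\le1/2)\ge1/2$. The violation in instance $k$ is $\eta(1-\widehat\pi(k))$, which proves (a).

If $n$ samples are retained and $\eta\ge(n+1)^{-1/2}$, then $\omega\le2\gamma_0\eta$. On the event above, the violation is thus at least $\omega/(4\gamma_0)$, and here $\gamma_0=O(\sqrt{\log(K/\delta)})$.

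**Part (b).** Take states $x,y$ and actions $1,2$. Let $\zeta$ and every $\mu^0_{h,i}$ be the point mass at $x$, and let $\pi^{\rm b}$ be uniform. Set
$$\phi(x,1)=\phi(y,1)=e_1,\qquad\phi(x,2)=e_2,\qquad\phi(y,2)=(1-\tfrac1H)e_1+\tfrac1He_3,$$
$$\theta_{g,h}=(0,1,1),\qquad\theta_{r,h}=(\tfrac14,0,0)\ \ (h<H),\qquad\theta_{r,H}=(1,1,1),\qquad b=\frac\epsilon{2H}.$$
Then $\beta b=1/2$. Since $\rho=1$, we have $\mathbb B_{j,h}V=j_h+\min V$.

Let $\pi^\star$ play action $1$ before step $H$ and action $2$ at step $H$. On every path it receives the largest possible reward at each step, and a final utility of at least $1/H\ge b$. It therefore satisfies Assumption 3, and its value is $1+(H-1)/4$.

*The data.* For large $H$, at least $K/3$ transitions are retained at each step, all from $x$. By Hoeffding's inequality, with probability $1-o(1)$ each action appears at least $K/8$ times at every step. This event and that of Lemma 3 hold together with probability at least $1/2$. We work on their intersection.

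There $\sigma_{h,1},\sigma_{h,2}\le\sqrt{8/K}$ and $\sigma_{h,3}=1$. The double sum in (1) is thus at most $(H+1)\sqrt{8/K}+1/H\le2/H$, and $\omega=O(\sqrt{\log H})$. Moreover $\Gamma_h(y,2)\ge\gamma_0/H\ge9$. At the other three pairs,
$$\Gamma_h\le u:=\gamma_0\sqrt{8/K}=o(H^{-2}).$$

*The output.* We show by backward induction that $\widehat\pi_h(x)=2$ and $\widehat\pi_h(y)=1$. Assume this for all steps after $h$. The pairs chosen at those steps have $\Gamma\le u$, the pair $(y,1)$ has zero utility, and every final reward is $1$. Iterating (5) gives
$$\widehat V_{g,h+1}(y)\le2(H-h)u,\qquad q:=r_h(x,1)+\min\widehat V_{r,h+1}\ge1-2Hu .$$
The scores at step $h$ are as follows, with errors uniform in $h$.

- Action $1$, at either state, has $\widehat Q_{g,h}\le2Hu$. Since $\beta Hu=o(1)$, its score is $q-\frac12+o(1)$.
- The pair $(x,2)$ incurs no penalty, so its score is at least $q-\frac14-o(1)$.
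- By (6), the pair $(y,2)$ has score at most $(q-6)_+$.

Hence action $2$ wins strictly at $x$, and action $1$ wins strictly at $y$. This completes the induction.

Under $P^0$, the policy $\widehat\pi$ stays at $x$ and earns total reward $1$. Thus $\text{Sub-Opt}(\widehat\pi)\ge(H-1)/4$.

The chosen actions have positive reward estimates, and all utility estimates are nonnegative before clipping. Omitting the clipping at zero would only lower the scores of rejected actions, so the output would be the same. ∎

### B.3 Proof of Corollaries 1 and 2

We use the Chernoff bound: a binomial variable with mean $m$ is below $m/2$ with probability at most $e^{-m/8}$.

Apply it first to the auxiliary counts. For every state with $d_h^{\rm b}(s)>0$, we get $X\ge Kd^{\rm b}_h(s)/4\ge c_0L/4$. For large $c_0$, it follows that $n_h(s)\ge X/2\ge Kd^{\rm b}_h(s)/8$. Apply it next to the actions in the padded sample. Each pair $(s,a)$ then appears at least $Kd^{\rm b}_h(s,a)/16$ times.

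At most $1/d^{\rm b}_{\min}\le K$ pairs have positive probability at each step. The total failure probability is therefore at most $2HKe^{-c_0L/64}\le\delta$. The event constructed in Lemma 3 includes the absence of padding. Hence, with probability at least $1-2\delta$, the bounds of Theorem 2 hold and
$$\Lambda_h\succeq I+\tfrac K{16}\Sigma_h\quad\text{for all }h.$$

**Partial coverage.** Write $C=C^\star_{\rm rob}$. Fix $h$ and $P$, and let $m_i=\mathbb E\phi_i^2$, with expectations taken at step $h$ under $(\pi^\star,P)$. The coverage condition gives
$$\Lambda_h\succeq I+\frac{K}{16C}\min\{dm_i,1\}\,e_ie_i^\top .$$
If $m_i>0$, then $\sigma_{h,i}\le4\sqrt{C/K}\,\big(1+(dm_i)^{-1/2}\big)$. Using $\mathbb E\phi_i\le\sqrt{m_i}$ and $\sum_i\phi_i=1$,
$$\sum_i\sigma_{h,i}\,\mathbb E\phi_i\le4\sqrt{C/K}\sum_i\big(\mathbb E\phi_i+d^{-1/2}\big)\le8\sqrt{dC/K}.$$
Thus $U_h(\pi^\star)\le8\gamma_0\sqrt{dC/K}$. Theorem 2 and (2) give Corollary 1.

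**Full coverage.** Here $\sigma_{h,i}\le4/\sqrt{\kappa K}$, so $\Gamma_h\le4\gamma_0/\sqrt{\kappa K}$ everywhere. Theorem 2 gives Corollary 2. ∎

### B.4 Proof of Theorem 3

The proof of Lemma 3 uses only two properties of the function evaluated at step $h$: it takes values in $[0,H-1]$, and it depends only on samples from later steps. Both modified procedures have these properties.

**Part (a).** Relations (5) and $\widehat V_{r,1}\le V^{\widehat\pi}_{r,1}$ hold as before. We also have
$$\widehat V_{r,h}(s)\ge\widehat Q_{r,h}(s,\pi_h(s))\quad\text{for all }(s,h).$$
For $h<H$, this is the greedy choice. For $h=H$, it follows from (8) with $a=\pi_H(s)$, which needs only $g_H(s,a)\ge b$. Now (5) and Lemma 2(ii), applied to $\pi$ and $\widehat V_r$, give (3).

Inequality (8) also gives $p_H\le\widehat V_{r,H}\le1$. The violation bound then follows from (10).

**Part (b).** The increase in $\xi_0$ pays for a union bound over $\Pi$ in Step 2 of Lemma 3. Hence the residuals $\Delta_h$ of $\underline V^\pi_j$ lie in $[0,\frac43\mathbb E_{a\sim\pi_h}\Gamma_h]$, for all $\pi\in\Pi$ and both $j$. Lemma 2 gives
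$$V^\pi_{j,1}(\zeta)-2\sum_hU_h(\pi)\le\underline V^\pi_{j,1}(\zeta)\le V^\pi_{j,1}(\zeta).$$
Take $j=g$. The right inequality shows that every qualifying policy has violation at most $\epsilon$. The left inequality shows that the benchmark $\pi$ qualifies. Taking $j=r$ then gives
$$V^{\widehat\pi}_{r,1}(\zeta)\ge\underline V^{\widehat\pi}_{r,1}(\zeta)\ge\underline V^{\pi}_{r,1}(\zeta)\ge V^\pi_{r,1}(\zeta)-2\sum_hU_h(\pi).\qquad∎$$
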